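# Fourier Spectral Networks That Respect Positivity, Maxwellians and Isotropy Are of Landau Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast spectral solvers for the Boltzmann equation, and the neural model FourierSpecNet derived from them, write the collision term as a sum of $M$ weighted convolutions. We determine which physically admissible operators of finite range have this form exactly. Call a translation-invariant quadratic operator admissible if it is isotropic, vanishes on Maxwellians and satisfies the minimum principle. With no regularity assumption on its kernel, such an operator is the sum of a Boltzmann operator, a Landau operator and a multiple of one local operator of order four. For finite range we then prove a dichotomy in every dimension $d\ge2$. If the Boltzmann part is zero, six convolutions suffice. Otherwise no finite number suffices, even with unbounded or nonmeasurable multipliers.

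## 1. Introduction

### 1.1. Motivation and main results

The collision operator is the expensive part of a deterministic Boltzmann solver. Fast spectral methods [4, 8] replace it by an expression

$$
Q^{nn}(f,f)=\sum_{t=1}^M\gamma_t(D)\big[(\alpha_t(D)f)\,(\beta_t(D)f)\big],\tag{1.1}
$$

in which the Fourier multipliers come from a quadrature rule. In FourierSpecNet, Lee, Jung, Lim and Hwang [6] fix a small $M$, independent of the resolution, and learn the multipliers. One third of their training inputs are Maxwellians.

Once the multipliers are free, (1.1) is a class of kinetic models in its own right, and one can ask which of its members behave like a gas. A quadrature rule with positive weights can respect positivity and Maxwellians, but it singles out finitely many directions. Free multipliers might restore isotropy. We show that, for operators of finite range, they can do so only when all collisions are grazing. Our contributions are the following.

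- **Classification (Theorem 3.1).** Admissible operators correspond bijectively to symmetric nonnegative tempered measures on the quadrant $[0,\infty)^2$. The interior gives Boltzmann operators and the edges give Landau operators. The corner gives the nonnegative multiples of
$$(d+1)(\Delta f)^2-2|\nabla^2f|^2-(d-1)f\Delta^2f.\tag{1.2}$$
The conservation laws and the $H$-theorem are consequences of admissibility.
- **Rank dichotomy (Theorem 4.1).** An admissible operator of finite range has the form (1.1) if and only if its Boltzmann part vanishes, and then one can take $M=6$. This is our main result.
- **Consequences for networks (Section 5).** On all but countably many periodic boxes, each fixed $M$ leaves a positive error that no training or bandwidth can remove. On the whole space, an admissible network whose filters are finite measures is zero.

### 1.2. Quadratic operators and separable rank

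Let $d\ge2$ and let $\mathcal S$ be the real Schwartz space on $\mathbb R^d$. A *quadratic operator* is a map

$$Q(f,f)(v)=K\big(f(v+\cdot),f(v+\cdot)\big),$$

where $K$ is a continuous symmetric bilinear form on $\mathcal S$. By the kernel theorem, $K$ is a tempered distribution in $(x,y)\in\mathbb R^{2d}$, invariant under $x\leftrightarrow y$. We write $K[F]$ for its value on $F(x,y)$.

The operator has *finite range* if $K$ has compact support. This is the case after the truncation of relative velocities used in spectral methods. Its symbol

$$\hat K(l,m)=K[e^{i(l\cdot x+m\cdot y)}]$$

is then entire. The dot product on $\mathbb C^d$ is always bilinear.

The *separable rank* of $Q$ is the least $M$ for which there are functions $\alpha_t,\beta_t,\gamma_t:\mathbb R^d\to\mathbb C$ with

$$
\hat K(l,m)=\frac12\sum_{t=1}^M\gamma_t(l+m)\big(\alpha_t(l)\beta_t(m)+\alpha_t(m)\beta_t(l)\big)\tag{1.3}
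$$

outside a Lebesgue null set. The right side is the symmetrized symbol of (1.1). Nothing is assumed about the functions.

### 1.3. Positivity, equilibrium states and isotropy

We call $Q$ *admissible* if it has the following three properties.

- **(P)** If $f\in\mathcal S$, $f\ge0$ and $f(v)=0$, then $Q(f,f)(v)\ge0$.
- **(E)** $Q(f,f)=0$ for $f(v)=e^{-\lambda|v|^2}$ and all $\lambda$ in some nonempty open subinterval of $(0,\infty)$.
- **(R)** $Q$ commutes with the action of $O(d)$.

Property (P) is necessary for classical solutions of $\partial_tf=Q(f,f)$ to remain nonnegative. Property (E) says that $Q$ is exact on the family from which the Maxwellian training inputs of [6] are drawn. We assume neither a conservation law nor a splitting into gain and loss.

### 1.4. Related works

The derivation of the Boltzmann and Landau operators from abstract physical requirements is due to Desvillettes and Salvarani [3], and that aspect of Theorem 3.1 should be credited to them. We have not compared our hypotheses with theirs line by line. Because learned filters are arbitrary, we need a version in which the kernel is any tempered distribution, and in that generality the operator (1.2) must appear. Our proof is self-contained. The linear model for such results is Courrège's theorem [2]. Fourth-order local approximations of collision integrals are known in quantum kinetic theory; see [5].

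Upper bounds on the number of convolutions needed for approximation go back to Mouhot and Pareschi [8] and to Gamba, Haack, Hauck and Hu [4]. Liu [7] recently obtained $O(\log^2(1/\varepsilon))$ terms per quadrature direction for homogeneous non-cutoff kernels. That the Landau operator needs only finitely many convolutions was observed by Pareschi, Russo and Toscani [9]. The new content of Theorem 4.1 is the converse. Wang and Cai [11] build a learned operator with positivity, conservation and entropy dissipation, using corrections that are not bilinear. It lies outside the class studied here.

Our lower bound uses two classical devices: an annihilating polynomial obtained by counting parameters, as in Strassen [10], and the comparison of growth rates of monomials, as in Bergman [1].

### 1.5. Outline of the paper

Section 2 introduces the elementary collision operators. Section 3 proves the classification and Section 4 proves the rank dichotomy. Section 5 applies both to networks, and Section 6 concludes. Appendix A contains a spherical integral used in Section 4.

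## 2. Elementary Collision Operators

Let $(\sigma,\omega)$ be the first two columns of a Haar-distributed matrix in $O(d)$, and let $\mathbb E$ denote expectation. For $a,b>0$ set

$$
Q_{a,b}(f,f)(v)=\frac{\mathbb E\big[f(v+a\sigma)f(v+b\omega)-f(v)f(v+a\sigma+b\omega)\big]}{a^2b^2}.\tag{2.1}
$$

On symmetric Schwartz functions its kernel is

$$
K_{a,b}[F]=\frac{\mathbb E\big[F(a\sigma,b\omega)-F(a\sigma+b\omega,0)\big]}{a^2b^2}.\tag{2.2}
$$

The numerator of (2.2) is a Schwartz function of $(a,b)\in\mathbb R^2$. It is even in each variable and vanishes on both axes. Hence the quotient extends to a Schwartz function of $(a,b)$, depending continuously on $F$. In the same way, (2.1) is a Schwartz function of $(v,a,b)$.

Thus $Q_{a,b}=Q_{b,a}$ is defined on the closed quadrant. For a nonnegative tempered measure $\nu$ on $[0,\infty)^2$, symmetric under $a\leftrightarrow b$, put

$$Q_\nu=\int Q_{a,b}\,d\nu,\qquad K_\nu=\int K_{a,b}\,d\nu.$$

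There are three kinds of contribution.

**The interior.** In an elastic collision with relative velocity $q$ and deflection angle $\theta$, the vectors $v'-v$ and $v_*'-v$ are orthogonal and sum to $v_*-v$. Their lengths are $a=|q|\sin(\theta/2)$ and $b=|q|\cos(\theta/2)$. So the Boltzmann operator with kernel $B(|q|,\cos\theta)$ is $Q_\nu$, where $\nu$ is the symmetrized image of $a^2b^2B\,dq\,d\mathbf n$ and $\mathbf n$ is the scattering direction. We call the contribution of $\{ab>0\}$ the *Boltzmann part* of $Q_\nu$.

**The edges.** Taylor expansion in $a$ gives

$$
Q_{0,b}(f,f)(v)=\frac{\mathbb E\big[(\mathrm{Id}-\omega\otimes\omega):\big(f(v+b\omega)\nabla^2f(v)-f(v)\nabla^2f(v+b\omega)\big)\big]}{2(d-1)b^2}.
$$

This is the Landau operator at relative speed $b$, in nondivergence form.

**The corner.** We have

$$\mathbb E[\sigma_i\sigma_j\omega_k\omega_l]=\frac{(d+1)\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}}{d(d-1)(d+2)}.$$

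Therefore $Q_{0,0}$ is (1.2) divided by $4d(d-1)(d+2)$. For $f>0$, the expression (1.2) also equals

$$-d\,\nabla^2:\Big[f^2\Big(\nabla^2\log f-\tfrac1d(\Delta\log f)\,\mathrm{Id}\Big)\Big].$$

**Lemma 2.1.** *Every $Q_\nu$ is admissible and conserves mass, momentum and energy. If $f\in\mathcal S$ is positive and $\log f$ is polynomially bounded, then $\int Q_\nu(f,f)\log f\,dv\le0$.*

*Proof.* Suppose first that $ab>0$. Properties (P) and (R) are clear from (2.1), and (E) follows from $\sigma\cdot\omega=0$. The substitutions

$$(v,\sigma,\omega)\mapsto(v+a\sigma,-\sigma,\omega),\qquad (v,\sigma,\omega)\mapsto(v+b\omega,\sigma,-\omega)$$

preserve the measure and change the sign of the bracket in (2.1). In the usual notation they give

$$\int Q_{a,b}(f,f)\varphi\,dv=-\frac1{4a^2b^2}\,\mathbb E\int(f'f_*'-ff_*)(\varphi'+\varphi_*'-\varphi-\varphi_*)\,dv.$$

Take $\varphi=1,\ v,\ |v|^2,\ \log f$. All the assertions extend to $ab=0$ by continuity and survive integration against $\nu$. ∎

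## 3. Classification of Admissible Operators

**Theorem 3.1 (Classification).** *A quadratic operator is admissible if and only if it equals $Q_\nu$ for a symmetric nonnegative tempered measure $\nu$ on $[0,\infty)^2$. The measure is unique, and it has compact support exactly when the operator has finite range.*

*Remark.* Property (P) controls $K(f,f)$ only. It does not by itself make $K$ nonnegative anywhere, as the operators $(\alpha(D)f)^2$ show. We remove such terms by using narrow Maxwellians as mollifiers.

The proof uses three lemmas. They assume (P) and (E), but not (R). Write $\mathcal E=|x|^2+|y|^2$.

**Lemma 3.2.** *We have $K(g,g)=0$ for every Maxwellian $g$. Moreover,*

$$K[(x\cdot y)^n\psi(\mathcal E)]=0$$

*for all $n\ge0$, whenever $\psi\in C_c^\infty(\mathbb R)$ or $\psi(s)=s^je^{-s}$ with $j\ge0$ an integer.*

*Proof.* The function $(\lambda,\xi)\mapsto K[e^{-\lambda\mathcal E+\xi\cdot(x+y)}]$ is holomorphic on $\{\operatorname{Re}\lambda>0\}\times\mathbb C^d$. By (E), it vanishes for $\lambda$ in an interval and all real $\xi$. So it vanishes identically, which proves the first assertion.

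Differentiate in $\lambda$ and $\xi$, put $\xi=0$, and use $2x\cdot y=|x+y|^2-\mathcal E$. This gives $K[(x\cdot y)^n\mathcal E^je^{-\lambda\mathcal E}]=0$ for $\operatorname{Re}\lambda>0$.

Finally, every $\psi\in C_c^\infty$ can be written as $\psi(s)=\int\phi(\tau)e^{-(1+i\tau)s}d\tau$ with $\phi$ Schwartz. After the substitution $s=\mathcal E$, this integral converges in the Schwartz space of $\mathbb R^{2d}$. ∎

**Lemma 3.3.** *If $F\in C_c^\infty(\mathbb R^{2d}\setminus\{0\})$ is nonnegative and vanishes on $\{x=0\}\cup\{y=0\}$, then $K[F]\ge0$.*

*Proof.* By a partition of unity and the symmetry of $K$, we may assume that $F$ is supported in $\mathbb R^d\times Y$, with $Y$ compact and $0\notin Y$. Choose $0\le\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to one near $Y$.

For $p\in Y$, let $g_p$ be the Maxwellian of mass one, mean $p$ and temperature $\varepsilon^2$. Put $h_p=\chi g_p$ and $f_p=F(\cdot,p)$.

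Uniformly in $p\in Y$, each Schwartz seminorm of $h_p-g_p$ is smaller than every power of $\varepsilon$. Each seminorm of $h_p+g_p$ is bounded by a power of $1/\varepsilon$. By Lemma 3.2,

$$K(h_p,h_p)=K(h_p-g_p,h_p+g_p)\to0$$

uniformly in $p$ as $\varepsilon\to0$.

For $s>0$, apply (P) to $sf_p+h_p$ and integrate over $Y$. Since $\int_Yf_p\otimes h_p\,dp\to F$ in the Schwartz space, we obtain

$$s^2\int_YK(f_p,f_p)\,dp+2sK[F]\ge0.$$

Divide by $s$ and let $s\to0$. ∎

**Lemma 3.4.** *The distribution $\mu=|x|^2|y|^2K$ is a nonnegative measure carried by $\{x\cdot y=0\}$.*

*Proof.* By Lemma 3.3, $\mu$ restricts to a nonnegative Radon measure $\mu_0$ on $\mathbb R^{2d}\setminus\{0\}$.

*Support.* Let $0\le\psi\in C_c^\infty(0,\infty)$, and let $C$ bound $|x|^2|y|^2$ on the support of $\psi(\mathcal E)$. Lemmas 3.3 and 3.2 give

$$0\le\mu_0[(x\cdot y)^2\psi(\mathcal E)]\le CK[(x\cdot y)^2\psi(\mathcal E)]=0.$$

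So $\mu_0$ is carried by $\{x\cdot y=0\}$.

*Mass near the origin.* Let $\chi$ be a radial nonincreasing smooth cutoff equal to one on the unit ball, and put $\chi_\varepsilon=\chi(\cdot/\varepsilon)$. By (P), $K(|x|^2\chi_\varepsilon,|x|^2\chi_\varepsilon)\ge0$. Hence

$$\mu_0[\chi\otimes\chi-\chi_\varepsilon\otimes\chi_\varepsilon]\le K(|x|^2\chi,|x|^2\chi).$$

Letting $\varepsilon\to0$ shows that $\mu_0$ has finite mass near the origin. Extend it by $\mu_0(\{0\})=0$. Then $\mu-\mu_0$ is a distribution supported at the origin.

*The term at the origin.* Let $p,q$ be polynomials with no terms of degree below two. Let $\vartheta,\vartheta'$ be smooth cutoffs with values in $[0,1]$, equal to one near the origin and compactly supported in the open ball $B_\varepsilon\subset\mathbb R^{2d}$, where $\varepsilon\le1$. Choose $\rho\in C_c^\infty(B_\varepsilon\setminus\{0\})$ with values in $[0,1]$ and equal to one on $\operatorname{supp}(\vartheta-\vartheta')$.

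For a constant $C=C(p,q)$, Lemma 3.3 applies to $C|x|^2|y|^2\rho\pm(\vartheta-\vartheta')\,p\otimes q$. It yields

$$|K[(\vartheta-\vartheta')\,p\otimes q]|\le C\mu_0(B_\varepsilon).$$

Thus $\Lambda(p,q)=\lim K[\vartheta\,p\otimes q]$ exists as the support of $\vartheta$ shrinks, and it does not depend on the cutoffs. It is a symmetric bilinear form.

The cutoffs $\chi_\varepsilon\otimes\chi_\varepsilon$ and (P) show that $\Lambda(p,p)\ge0$ whenever $p$ has constant sign near zero. Let $W$ be the span of $|x|^2$ and all monomials of degree at least three. Every element of $W$ with nonzero coefficient of $|x|^2$ has constant sign near zero. Letting that coefficient tend to zero, we see that $\Lambda$ is positive semidefinite on all of $W$.

Cutoffs depending only on $\mathcal E$, together with Lemma 3.2, give

$$\sum_{|\alpha|=n}\frac{n!}{\alpha!}\Lambda(x^\alpha,x^\alpha)=0\qquad(n\ge3).$$

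Each term therefore vanishes. By Cauchy–Schwarz, $\Lambda(x^\alpha,p)=0$ for $|\alpha|\ge3$ and $p\in W$. Consequently

$$(\mu-\mu_0)[x^\alpha y^\beta]=\Lambda(|x|^2x^\alpha,|x|^2x^\beta)$$

is zero unless $\alpha=\beta=0$, in which case it is nonnegative. A distribution supported at a point is determined by its values on monomials. So $\mu-\mu_0=c\,\delta_0$ with $c\ge0$. ∎

*Proof of Theorem 3.1.* Lemma 2.1 gives one implication. Conversely, let $Q$ be admissible, and let $\nu$ be the image of $\mu$ under $(x,y)\mapsto(|x|,|y|)$. It is symmetric. It is tempered because a nonnegative tempered distribution is a tempered measure.

Functions $F=P(x,y)e^{-\mathcal E}$, with $P$ a polynomial, are dense in the Schwartz space. It suffices to compare $K$ and $K_\nu$ on them. By averaging, we may take $P$ invariant under $O(d)$ and under $x\leftrightarrow y$. The first fundamental theorem of invariant theory then makes $P$ a polynomial in $\mathcal E$, $|x|^2|y|^2$ and $x\cdot y$. Write

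$$P=P_0(\mathcal E,x\cdot y)+|x|^2|y|^2P_1(\mathcal E,|x|^2|y|^2,x\cdot y).$$

By Lemmas 3.2 and 3.4,

$$K[F]=\int P_1(a^2+b^2,a^2b^2,0)\,e^{-a^2-b^2}d\nu.$$

By (2.2), the integrand is $K_{a,b}[F]$. Hence $K=K_\nu$.

For symmetric test functions $\psi$ we have $K_\nu[|x|^2|y|^2\psi(|x|^2,|y|^2)]=\int\psi(a^2,b^2)\,d\nu$. This proves uniqueness and, together with (2.2), the assertion on supports. ∎

## 4. Separable Rank of Admissible Operators

**Theorem 4.1 (Rank dichotomy).** *Let $Q_\nu$ be an admissible operator of finite range.*

1. *If $\nu(\{ab>0\})=0$, its separable rank is at most six. The multipliers can be taken smooth, radial and polynomially bounded.*
2. *If $\nu(\{ab>0\})>0$, its separable rank is infinite.*

*Remark.* The second case includes the truncated elastic Boltzmann operators for Maxwellian molecules, hard spheres and non-cutoff kernels. It also includes singular cross-sections, such as a single deflection angle at a single speed.

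Matrix rank gives no information here, since one term $\gamma(l+m)$ can already have infinite matrix rank. Instead we show that finite separable rank forces a polynomial relation among values of the symbol, and that the growth of the symbol at complex frequencies forbids every such relation.

It is convenient to remove the loss term. Put

$$G(l,m)=K_\nu[(e^{l\cdot x}-1)(e^{m\cdot y}-1)],\qquad l,m\in\mathbb C^d.$$

Since $K_\nu[1]=0$,

$$G(il,im)=\hat K(l,m)-\hat K(l,0)-\hat K(0,m).\tag{4.1}$$

The symmetry of $\nu$ and the invariance under $\sigma\mapsto-\sigma$ and $\omega\mapsto-\omega$ give

$$
G(l,m)=\int\frac{\mathbb E\big[(\cosh(a\,l\cdot\sigma)-1)(\cosh(b\,m\cdot\omega)-1)\big]}{a^2b^2}\,d\nu,\tag{4.2}
$$

with the integrand extended continuously to $ab=0$.

### 4.1. A polynomial relation

A *line* of direction $j$ in the grid $\{0,1,2\}^n$ is a triple $L=(p^0,p^1,p^2)$ of points that agree outside coordinate $j$ and have $j$th coordinates $0,1,2$. There are $n3^{n-1}$ lines.

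A *configuration* is a triple of maps $l,m,k:\{0,1,2\}^n\to\mathbb C^d$ such that

$$l(p^0)+m(p^1)=k(p^2)\quad\text{for every line.}$$

Configurations form a linear space $\mathcal C_n$ defined by equations with integer coefficients. Each line defines an entire function $G_L=G(l(p^0),m(p^1))$ on $\mathcal C_n$.

**Lemma 4.2.** *If $n>9M'$, there is a nonzero polynomial $\Pi$, with one variable for each line, that vanishes at every array*

$$X_L=\sum_{t=1}^{M'}A_t(p^0)B_t(p^1)C_t(p^2),\qquad A_t,B_t,C_t:\{0,1,2\}^n\to\mathbb C.$$

*Proof.* The $X_L$ are $n3^{n-1}$ polynomials in $3M'3^n$ variables. Since $n3^{n-1}>3M'3^n$, they are algebraically dependent. ∎

### 4.2. Growth along a null direction

In this subsection and the next, assume $\nu(\{ab>0\})>0$. Define

$$A=\max_{\operatorname{supp}\nu}ab>0,\qquad H_\pm(\tau)=\max_{\operatorname{supp}\nu}(ab\tau\pm a^2).$$

For $\tau>0$,

$$H_-(\tau)<A\tau<H_+(\tau),\qquad H_\pm(\tau)=A\tau+O(1).\tag{4.3}$$

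Indeed, $ab\tau-a^2<A\tau$ at every point of the compact support, and any maximizer of $ab$ has $a>0$. Fix $\tau_0>0$ with $H_->0$ on $[\tau_0,\infty)$, and put

$$\kappa_+=\sqrt{H_+},\qquad\kappa_-=i\sqrt{H_-}.$$

Let $\zeta=\frac12(1,i,0,\dots,0)$, so that $\zeta\cdot\zeta=0$ and $2\zeta\cdot\bar\zeta=1$. Define the entire function

$$\Gamma_\tau(u)=G(u^2\zeta+\bar\zeta,\ i\tau u^2\zeta).$$

**Lemma 4.3.** *For $\tau\ge\tau_0$,*

$$\frac1r\log|\Gamma_\tau(ru)|\longrightarrow\max_\pm\big|\operatorname{Re}(\kappa_\pm(\tau)u)\big|$$

*locally in measure in $u\in\mathbb C$ as $r\to\infty$.*

*Proof.* Let $J$ and $\eta$ be the entire function and the symmetric random variable of Appendix A, and put $z=u^2$. The numerator in (4.2) equals $\mathbb E[(e^{al\cdot\sigma}-1)(e^{bm\cdot\omega}-1)]$. At our arguments $l\cdot l=z$ and $m\cdot m=0$. By Lemma A.1, this numerator is

$$\mathbb EJ\big(z(a^2+ab\tau\eta)\big)-J(za^2).$$

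Taylor's formula and $\mathbb E\eta=0$ give

$$\Gamma_\tau(u)=\tau^2u^4\int\mathbb E\Big[\eta^2\int_0^1(1-s)J''\big(u^2(a^2+sab\tau\eta)\big)\,ds\Big]d\nu.$$

The weights here are nonnegative. On their support, $a^2+sab\tau\eta$ has maximum $H_+(\tau)$ and minimum $-H_-(\tau)$. Split according to the sign of this quantity and insert (A.1). We get

$$\Gamma_\tau(u)=u^4\big(F_+(u)+F_-(iu)\big),\qquad F_\pm(u)=\int e^{u\rho}\,d\varpi_\pm(\rho),$$

where $\varpi_\pm$ are finite, even, nonnegative measures with $\max\operatorname{supp}\varpi_\pm=\sqrt{H_\pm(\tau)}$.

Let $F$ be either of $F_\pm$, and let $h$ be the corresponding endpoint. The function

$$w_r(u)=h\operatorname{Re}u-\frac1r\log\frac{|F(ru)|}{F(0)}$$

is nonnegative and superharmonic in the right half-plane. Positivity of the measure gives $w_r(x)\to0$ for each $x>0$. By the mean value inequality, $w_r\to0$ in $L^1$ on the disc $|u-x|<x$. These discs exhaust the half-plane, and $F$ is even. Hence $r^{-1}\log|F(ru)|\to h|\operatorname{Re}u|$ locally in measure.

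The resulting growth rates of $F_+(u)$ and $F_-(iu)$ differ for almost every $u$. The larger one is therefore the growth rate of their sum. ∎

### 4.3. Algebraic independence

Using principal square roots, put

$$\lambda_0(\tau)=1,\qquad\lambda_1(\tau)=\sqrt{i\tau},\qquad\lambda_2(\tau)=\sqrt{1+i\tau}.$$

Then $\lambda_0^2+\lambda_1^2=\lambda_2^2$. For a line $L$ of direction $j(L)$ and $\boldsymbol\tau\in[\tau_0,\infty)^n$, set

$$\lambda_L(\boldsymbol\tau)=\prod_{j\ne j(L)}\lambda_{p^0_j}(\tau_j).$$

**Lemma 4.4.** *Consider finitely many functions of the form*

$$R(\boldsymbol\tau)=\sum_Lc_L\,\kappa_{\epsilon_L}(\tau_{j(L)})\,\lambda_L(\boldsymbol\tau),\tag{4.4}$$

*each with its own signs $\epsilon_L$ and its own nonzero coefficient vector $(c_L)$. There is $\boldsymbol\tau\in[\tau_0,\infty)^n$ at which none of them vanishes.*

*Proof.* For an infinite set $\Theta$ of integers at least $\tau_0$, let $V$ be the complex span of the restrictions of $\lambda_0,\lambda_1,\lambda_2,\kappa_+,\kappa_-$ to $\Theta$. Choose $\Theta$ so that $\dim V$ is minimal. Every nonzero element of $V$ then has finitely many zeros, since otherwise restricting to its zero set would lower the dimension.

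We claim that $\lambda_0,\lambda_1,\lambda_2$ are independent in $V$, and that neither $\kappa_+$ nor $\kappa_-$ lies in their span $V_0$. Every element of $V_0$ has the form

$$c_0+c_1\sqrt\tau+c_2\sqrt{\tau-i}=(c_1+c_2)\tau^{1/2}+c_0-\frac{ic_2}2\tau^{-1/2}+\frac{c_2}8\tau^{-3/2}+O(\tau^{-5/2}).$$

If it is real on $\Theta$, all four displayed coefficients are real, and this forces $c_2=0$. Independence follows at once. If the element equals $\sqrt{H_\pm}$, the asymptotics in (4.3) force $c_1=\sqrt A$ and $c_0=0$. Then $H_\pm=A\tau$ on $\Theta$, contrary to the strict inequalities in (4.3). This proves the claim.

Regard $R$ as an element of $V^{\otimes n}$, and choose $L$ with $c_L\ne0$. In slot $j(L)$, apply a linear functional that kills $V_0$ and takes the value one on $\kappa_{\epsilon_L}$. In each other slot $j$, apply a functional that takes the value one on $\lambda_{p_j^0}$ and kills the other two $\lambda$'s. The first functional removes all lines of other directions. The others remove all remaining lines except $L$. The result is $c_L$, so $R\ne0$ in $V^{\otimes n}$.

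Evaluation at $\tau_1\in\Theta$ sends a nonzero element of $V^{\otimes n}$ to a nonzero element of $V^{\otimes(n-1)}$ for all but finitely many $\tau_1$. Choose $\tau_1$ that works for all the given functions, then choose $\tau_2$, and so on. ∎

**Lemma 4.5.** *For every $n$, the functions $G_L$ on $\mathcal C_n$ are algebraically independent over $\mathbb C$.*

*Proof.* Let $\Pi$ be a nonzero polynomial. Consider all functions (4.4) in which the signs $\epsilon_L$ are arbitrary and $(c_L)$ is, up to changing signs of entries, the difference of the exponent vectors of two distinct monomials of $\Pi$. Choose $\boldsymbol\tau$ by Lemma 4.4 for this finite family.

For $u\in\mathbb C$ and $r>0$, define

$$z(p)=r^2u^2\prod_{j=1}^n\lambda_{p_j}(\tau_j)^2,\qquad l(p)=k(p)=z(p)\zeta+\bar\zeta,\qquad m(p)=z(p)\zeta.$$

On a line of direction $j$ we have $z(p^1)=i\tau_jz(p^0)$ and $z(p^2)=z(p^0)+z(p^1)$. So this is a configuration, and on it

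$$G_L=\Gamma_{\tau_{j(L)}}\big(r\lambda_L(\boldsymbol\tau)u\big).$$

By Lemma 4.3, there is a sequence $r\to\infty$ along which, for almost every $u$ and all $L$,

$$\frac1r\log|G_L|\longrightarrow\max_\pm\big|\operatorname{Re}\big(\kappa_\pm(\tau_{j(L)})\lambda_L(\boldsymbol\tau)u\big)\big|.$$

Choose such a $u$ that also satisfies $\operatorname{Re}(uR(\boldsymbol\tau))\ne0$ for every $R$ in our family. This excludes only finitely many real lines in $\mathbb C$.

Each monomial of $\Pi$, evaluated at $(G_L)$, now has a finite exponential growth rate in $r$. The difference between the rates of two distinct monomials is $\operatorname{Re}(uR(\boldsymbol\tau))$ for some $R$ in the family, so it is nonzero. One monomial therefore dominates all the others, and $\Pi((G_L))\ne0$ for large $r$ in the sequence. ∎

### 4.4. Proof of Theorem 4.1

Suppose that $\nu(\{ab>0\})>0$ and that (1.3) holds. By (4.1), $G(il,im)$ is almost everywhere a sum of $M'=2M+2$ products $\alpha(l)\beta(m)\gamma(l+m)$. Take $n>9M'$ and the polynomial $\Pi$ of Lemma 4.2.

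For each line, the map from real configurations to $(l(p^0),m(p^1))\in\mathbb R^{2d}$ is linear. It is onto, as constant configurations show, so preimages of null sets are null. Hence $\Pi((G_L))$ vanishes at $i\mathbf c$ for almost every real configuration $\mathbf c$. It is entire, and $\mathcal C_n$ is the complexification of the space of real configurations. So it vanishes identically, contradicting Lemma 4.5. This proves the second assertion.

Now suppose that $\nu(\{ab>0\})=0$. Then $Q_\nu=\int Q_{0,b}\,d\nu_1(b)$ for a finite measure $\nu_1$ with compact support in $[0,\infty)$. We use

$$\mathbb E[(l\cdot\sigma)^2\mid\omega]=\frac{l\cdot l-(l\cdot\omega)^2}{d-1}$$

and differentiate $\mathbb E\cosh(b\,m\cdot\omega)=J(b^2m\cdot m)$ twice in $m$. With $\tilde J=J-2J'$, formula (4.2) shows that $G$ is the symmetrization of

$$\frac1{2(d-1)}\int\Big[\frac{\tilde J(b^2m\cdot m)-\tilde J(0)}{b^2}\,l\cdot l-4J''(b^2m\cdot m)(l\cdot m)^2\Big]d\nu_1(b).$$

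By (4.1), $\hat K$ is therefore the symmetrization of

$$\phi_1(m)|l|^2+\phi_2(m)(l\cdot m)^2+2\hat K(0,m).$$

The three coefficient functions are smooth and radial. They are polynomially bounded, because $K$ has compact support and all derivatives of $J$ are bounded on $(-\infty,0]$.

Substitute $2l\cdot m=|l+m|^2-|l|^2-|m|^2$. The result is a polynomial of degree at most two in $|l+m|^2$ and $|l|^2$, with coefficients depending on $m$. Its six monomials give (1.3) with $M=6$. ∎

## 5. Consequences for FourierSpecNet

### 5.1. Fixed rank on a periodic box

An operator of finite range acts on trigonometric polynomials on $D_T=[-T,T]^d$. Its symmetrized kernel modes are $\hat K(\pi l/T,\pi m/T)$, for $l,m\in\mathbb Z^d$.

**Proposition 5.1.** *Let $Q_\nu$ have finite range and a nonzero Boltzmann part. For every $T>0$ outside a countable set and every $M$, there are $N\in\mathbb N$ and $\varepsilon>0$ with the following property. For any network (1.1) with $M$ terms and arbitrary multipliers on $\mathbb Z^d$, some trigonometric polynomial $f$ of degree at most $N$, with $1\le f\le3$, satisfies*

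$$\|Q_\nu(f,f)-Q^{nn}(f,f)\|_{L^2(D_T)}\ge\varepsilon.$$

*Proof.* Take $n$ and $\Pi$ from Lemma 4.2 with $M'=2M+2$. By Lemma 4.5, $\Pi((G_L))$ has a nonzero homogeneous Taylor component. Since $\mathcal C_n$ is defined over $\mathbb Z$, this component is nonzero at some integer configuration $\mathbf c$. Thus $s\mapsto\Pi((G_L(s\mathbf c)))$ is a nonzero entire function. Exclude every $T$ for which $i\pi/T$ is one of its zeros, for some $M$. This is a countable set.

For any other $T$, the array $(G_L(i\pi\mathbf c/T))$ has positive distance from the zero set of $\Pi$. If we replace $\hat K(l,m)$ in (4.1) by the symmetrized symbol of a network, keeping the other two terms, the resulting array lies in that zero set. So one of the finitely many kernel modes occurring in $\mathbf c$ is wrong by an amount bounded below independently of the network. Let $N$ bound the frequencies in $\mathbf c$.

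Let $\mathcal D$ be the symmetric bilinear map with diagonal $Q_\nu-Q^{nn}$. For a real trigonometric polynomial $h$ with $|h|\le1$,

$$2\mathcal D(h,h)=\mathcal D(2+h,2+h)+\mathcal D(2-h,2-h)-2\mathcal D(2,2).$$

Polarization with sines and cosines now bounds every kernel-mode error by a constant times the supremum of $\|\mathcal D(f,f)\|_{L^2}$ over the stated inputs. ∎

The inputs here are periodic densities with no restriction on their support. On this class, $M$ must tend to infinity as the tolerance tends to zero, whatever bandwidth is used.

### 5.2. Band-limited filters and measure filters

For two natural classes of filters, the assumption of finite range can be dropped.

**Proposition 5.2.** *Let (1.1) define a real quadratic operator on $\mathbb R^d$ satisfying (P) and (E). It is zero in either of the following cases.*

1. *The multipliers are bounded, measurable and compactly supported.*
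2. *The multipliers are Fourier transforms of finite measures, and (R) holds.*

*Proof.* In the first case $K$ is a continuous function. By Lemma 3.4, $|x|^2|y|^2K$ is carried by a Lebesgue null set. Hence $K=0$.

In the second case $K$ is a finite measure. Its variation is bounded by a finite sum of images of products $\varpi_1\otimes\varpi_2\otimes\varpi_3$ of finite nonnegative measures under $(p,q,z)\mapsto(x,y)=(p+z,q+z)$. The measure $\mu$ of Lemma 3.4 is rotation-invariant and is carried by

$$Z=\{x\cdot y=0,\ x\ne0,\ y\ne0\}.$$

Split $\varpi_1$ and $\varpi_2$ into countably many pieces, each carried by an affine subspace and giving no mass to smaller affine subspaces. To do so, remove the atoms, then the lines of positive mass, and so on.

Consider two pieces whose subspaces have direction spaces $E_1$ and $E_2$. If $E_1\ne0$, Fubini's theorem shows that almost every resulting point of $Z$ has $y\perp E_1$. If $E_2\ne0$, almost every such point has $x\perp E_2$. If $E_1=E_2=0$, then $x-y$ is constant.

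So $\mu$ is carried by countably many sets, on each of which one of the nonzero vectors $x$, $y$, $x-y$ lies in a fixed proper subspace. Such sets are null for a rotation-invariant measure. Therefore $\mu=0$, and the operator vanishes by Theorem 3.1. ∎

### 5.3. The role of the three hypotheses

Each of (P), (E) and (R) is needed for the conclusion that a network of finite range is of Landau type.

- For fixed nonzero $x\perp y$, the operator $f(v+x)f(v+y)-f(v)f(v+x+y)$ has rank at most two and satisfies (P) and (E).
- For a radial bump function $\chi$, the operator $(\chi*f)^2$ has rank one and satisfies (P) and (R).
- The operator $\chi*Q_{0,1}(f,f)$ has rank at most six and satisfies (E) and (R).

## 6. Conclusion

Positivity, Maxwellian equilibria and isotropy force a quadratic operator to be a superposition of elastic collisions and their two limiting forms. Among operators of finite range, a finite Fourier spectral network represents exactly the limiting forms: Landau operators, the local operator (1.2), and their sums. Six convolutions suffice for these, while any nonzero Boltzmann part makes the rank infinite.

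We have not treated infinite range with arbitrary multipliers, or inelastic collisions. The error bound in Proposition 5.1 is not quantitative, and we do not know whether its exceptional set of box sizes is empty.

## Appendix A. The symbol along a null direction

Define

$$J_d(z)=\sum_{j\ge0}\frac{z^j}{4^j\,j!\,(d/2)_j},\qquad J=J_d.$$

The classical formula for the spherical mean of an exponential is $\mathbb Ee^{l\cdot\sigma}=J(l\cdot l)$, for $l\in\mathbb C^d$. The series gives $J_d'=J_{d+2}/(2d)$. So every derivative of $J$ is bounded on $(-\infty,0]$. The spherical mean in dimension $d+4$ gives

$$J''(u^2)=c_d\int_{-1}^1e^{us}(1-s^2)^{(d+1)/2}\,ds,\qquad c_d>0.\tag{A.1}$$

Let $\eta$ be the first coordinate of a uniform point of $S^{d-2}$. When $d=2$, it is a random sign. Its law is symmetric, and its support lies in $[-1,1]$ and contains $\pm1$.

**Lemma A.1.** *For $a,b\ge0$ and $z,w\in\mathbb C$,*

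$$\mathbb E\exp\big(a(z\zeta+\bar\zeta)\cdot\sigma+bw\,\zeta\cdot\omega\big)=\mathbb EJ(a^2z+iabw\eta).$$

*Proof.* Write $\sigma=Ue_1$ and $\omega=Ue_2$ with $U$ Haar-distributed. Put $Z=U^{\mathsf T}\zeta$ and $\xi=(az,bw,0,\dots,0)$. The exponent is $Z\cdot\xi+a\bar Z_1$.

A rotation in the first coordinate plane multiplies $\zeta$ by an arbitrary phase. So the law of $Z$ is invariant under multiplication by phases, and the left side equals

$$\sum_{j\ge0}\frac{a^j}{(j!)^2}\,p_j(\xi),\qquad p_j(\xi)=\mathbb E\big[(Z\cdot\xi)^j\bar Z_1^{\,j}\big].$$

As a polynomial on $\mathbb C^d$, $p_j$ is homogeneous of degree $j$. It is harmonic because $Z\cdot Z=0$, and it is invariant under the orthogonal maps fixing $e_1$. Such zonal harmonics form a one-dimensional space. This space is spanned by Laplace's integral $\mathbb E(\xi_1+i\xi'\cdot\theta)^j$, where $\xi'=(\xi_2,\dots,\xi_d)$ and $\theta$ is uniform on $S^{d-2}$.

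The left side is therefore $\sum_jc_j\,\mathbb E(a^2z+iabw\eta)^j$, with constants $c_j$ depending only on $j$ and $d$. For $a=1$ and $w=0$ it equals $J(z)$. So the $c_j$ are the Taylor coefficients of $J$. ∎
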